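\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bh}{\mathcal{B}_h}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\hy}[1]{\ensuremath{(\mathcal{H}.#1)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A corrected controllability theorem]{A short proof of a corrected controllability theorem for impulsive neutral equations with infinite delay and fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We revisit a theorem of Lakhel on the exact controllability of impulsive neutral equations with infinite delay and additive fractional noise in a Hilbert space. As printed, the theorem is false. Its proof uses two assumptions that the statement omits: compactness of the semigroup, and a pointwise-in-time bound on the steering control. Examples show that neither can simply be deleted. We give a short proof under weaker forms of both and the original smallness condition, for coefficients that are evaluated path by path and are regular along trajectories. We prescribe the jumps, steer the system by a contraction, and then find the jumps by Schauder's theorem. The impulses need not be small. As in the original, the control is not required to be adapted.

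\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 34K45, 60G22, 47H10.

\section{Introduction}

A system is exactly controllable when every initial state can be steered to every target at a given time. For semilinear systems, a standard approach is to substitute the steering control of the linear part into the equation and look for a fixed point \cite{quinn}. Lakhel \cite{lak} applied it to the system
\begin{equation}\label{eq1}
\begin{aligned}
d[x(t)-g(t,x_t)]&=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t),\quad t\in[0,T],\\
x(t_k^+)-x(t_k^-)&=I_k(x(t_k^-)),\quad k=1,\dots,m,\\
x_0&=\varphi\in L^2(\Omega,\Bh).
\end{aligned}
\end{equation}
The state space $X$ and the control space $U$ are real separable Hilbert spaces, $A$ generates an analytic semigroup $S(t)$ on $X$, and $B:U\to X$ is bounded and linear. The noise $B^H$ is a fractional Brownian motion with $H\in(\frac12,1)$. The impulse times $0<t_1<\dots<t_m<T$ are fixed, and the past $x_t=x(t+\cdot)$ lies in a weighted space $\Bh$ of functions on $(-\infty,0]$.

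Theorem 3.4 of \cite{lak} asserts controllability under six hypotheses and a smallness condition on $f$ and $g$. The condition does not involve the Lipschitz constants of the impulses. This separates it from results proved by the contraction principle alone, such as \cite[Theorem 4.1]{zl}, where those constants must be small. The argument in \cite{lak} rests on Krasnoselskii's theorem, as do the related results in \cite{lakfrac,ram}. It appeals to compactness of $S(t)$, which is assumed in \cite{lakfrac} but not in \cite{lak}. By a theorem of Triggiani \cite{trig}, that assumption confines such results to finite dimension; see also Hern\'andez and O'Regan \cite{ho}. Ntouyas and O'Regan \cite{no} proposed placing the compactness on the nonlinearity instead.

The printed statement cannot be proved, because it is false. What we prove, in Theorem \ref{main}, is the same conclusion under the same smallness condition, with the following two additions. Each follows from an assumption used tacitly in \cite{lak}.
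\begin{itemize}
\item The impulses have relatively compact range. This is automatic if $S(t)$ is compact, and it also allows $\dim X=\infty$. Without it the theorem fails (Example \ref{ex1}).
\item The constant $M_w$ bounding the steering operator also bounds it in the time-averaged $L^2$ norm. This is automatic if $T\ge1$ or if the bound is understood pointwise in time. Without it the theorem fails in $\R^2$ (Example \ref{ex2}).
\end{itemize}
We also make explicit three conventions. The coefficients are evaluated path by path, as in the example of \cite{lak}; Example \ref{ex3} shows that this matters. Along trajectories, $f$ is measurable and $g$ is continuous. Finally, the exponent $\beta$ of the neutral term exceeds $\frac12$, as the estimates in \cite{lak} require.

The idea of the proof is to take the $m$ jumps as the unknowns. Once they are prescribed, one Lipschitz estimate produces a trajectory that reaches the target. The consistency condition on the jumps is then a fixed point problem on a set that is already compact. No invariant ball, equicontinuity estimate or Arzel\`a--Ascoli argument is needed. The formula for the control is the one in \cite{lak}. Solving a contraction with a parameter and then applying Schauder's theorem is the device behind Krasnoselskii's theorem \cite{kras}; the saving comes from choosing the jumps as the parameter. We argue for each sample point separately, since a compact operator on $X$ does not in general act compactly on $L^2(\Omega,X)$.

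Section 2 contains the facts needed about the noise, the phase space and the semigroup. Section 3 states and proves the controllability theorem. Section 4 gives the counterexamples.

\section{Preliminaries}

Fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Random variables with values in a normed space are taken to be strongly measurable. The letter $C$ denotes a finite nonrandom constant that may change from line to line.

Let $(e_n)$ be an orthonormal basis of a real separable Hilbert space $Y$, let $\lambda_n\ge0$ be summable, and put $B^H=\sum_n\sqrt{\lambda_n}\,\beta_n^He_n$ with independent scalar fractional Brownian motions $\beta_n^H$. The space $\mathcal L_2^0$ of integrands from $Y$ to $X$ carries the inner product $\langle\psi,\chi\rangle=\sum_n\lambda_n\langle\psi e_n,\chi e_n\rangle$. For nonrandom $\psi\in L^2([0,T],\mathcal L_2^0)$, the Wiener integral is a centered Gaussian vector, and the scalar isometry \cite[Chapter 5]{nualart} gives
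\begin{equation}\label{iso}
\E\Big\|\int_s^t\psi\,dB^H\Big\|^2=H(2H-1)\int_s^t\!\!\int_s^t\langle\psi(r),\psi(r')\rangle\,|r-r'|^{2H-2}\,dr\,dr'.
\end{equation}
The next lemma is standard; compare \cite[Lemma 2]{carab}.

\begin{lemma}\label{noise}
For $\psi\in L^2([0,T],\mathcal L_2^0)$, the process $\zeta(t)=\int_0^t\psi\,dB^H$ has a continuous version, and $\E\sup_{t\le T}\|\zeta(t)\|^2<\infty$.
\end{lemma}

\begin{proof}
Inserting $2\langle\psi(r),\psi(r')\rangle\le\|\psi(r)\|^2+\|\psi(r')\|^2$ in \eqref{iso} gives
\[
\E\|\zeta(t)-\zeta(s)\|^2\le2H|t-s|^{2H-1}\|\psi\|_{L^2}^2 .
\]
The increments are Gaussian, so $\E\|\zeta(t)-\zeta(s)\|^p\le C|t-s|^{p(H-1/2)}$ for each $p\ge2$. Choose $p$ with $p(H-\frac12)>1$. Kolmogorov's criterion \cite[Theorem I.2.1]{ry} then gives a continuous version whose supremum has a finite $p$th moment.
\end{proof}

We turn to the phase space. Let $h\ge0$ be continuous on $(-\infty,0]$, with $0<l=\int_{-\infty}^0h<\infty$. The space $\Bh$ consists of the locally bounded measurable functions $\psi:(-\infty,0]\to X$ with
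\[
\|\psi\|_{\Bh}=\int_{-\infty}^0h(r)\sup_{r\le\theta\le0}\|\psi(\theta)\|\,dr<\infty .
\]
In \cite{lak} this norm and the hypotheses are written with mean squares. We use them only for nonrandom histories, where the expectations disappear. For a process $x$, the value of $f(t,x_t)$ at $\omega$ is $f(t,x_t(\omega))$, and likewise for $g$.

Let $\PC$ be the space of left-continuous functions $[0,T]\to X$ that are continuous off the $t_k$ and have right limits at the $t_k$. It is a Banach space under the supremum norm $\|\cdot\|_\infty$. For $\varphi\in\Bh$, let $\PC_\varphi$ be the closed subset where $x(0)=\varphi(0)$. We extend its elements to negative times by $\varphi$. If $r\le\theta\le0$, then $t+\theta\in[r,0]\cup[0,t]$. Integration against $h$ therefore gives
\begin{equation}\label{phase}
\|x_t\|_{\Bh}\le l\sup_{0\le s\le t}\|x(s)\|+\|\varphi\|_{\Bh},
\qquad l\|\varphi(0)\|\le\|\varphi\|_{\Bh}.
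\end{equation}

Finally, let $A$ generate a bounded analytic semigroup, with $0\in\rho(A)$. We recall from \cite[Section 2.6]{pazy} that the powers $(-A)^{-\alpha}$, $\alpha>0$, form a semigroup of bounded injective operators. Their inverses $(-A)^\alpha$ are closed and satisfy $\|(-A)^\alpha S(t)\|\le C_\alpha t^{-\alpha}$. For $u\in L^2([0,T],U)$ put
\[
(Lu)(t)=\int_0^tS(t-s)Bu(s)\,ds,\qquad Wu=(Lu)(T).
\]
The following is a variant of Triggiani's obstruction \cite{trig}, and we claim no novelty for it.

\begin{lemma}\label{bdd}
If $W$ maps onto $X$, then $A$ is bounded. If in addition $S(t)$ is compact for some $t>0$, then $\dim X<\infty$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $s\mapsto(-A)^{1/4}S(T-s)Bu(s)$ is integrable. Since $(-A)^{1/4}$ is closed, $Wu$ lies in its domain, which is the range of $(-A)^{-1/4}$. Thus $(-A)^{-1/4}$ is onto, and so is its fourth power $(-A)^{-1}$. Hence $D(A)=X$, and $A$ is bounded by the closed graph theorem. If $S(t)=e^{tA}$ is compact, so is the identity $S(t)e^{-tA}$.
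\end{proof}

\section{Controllability Result}

We first fix the notions of solution and controllability, following \cite{lak}.

\begin{definition}
A process $x$ on $(-\infty,T]$ is a \emph{mild solution} of \eqref{eq1} if, almost surely, $x\in\PC_\varphi$, the jump of $x$ at $t_k$ is $I_k(x(t_k))$, and for $t\in[0,T]$
\begin{equation}\label{mild}
\begin{aligned}
x(t)={}&S(t)(\varphi(0)-g(0,\varphi))+g(t,x_t)+\int_0^tAS(t-s)g(s,x_s)\,ds\\
&+\int_0^tS(t-s)f(s,x_s)\,ds+(Lu)(t)\\
&+\int_0^tS(t-s)\sigma(s)\,dB^H(s)+\sum_{t_k<t}S(t-t_k)I_k(x(t_k)).
\end{aligned}
\end{equation}
\end{definition}

\begin{definition}
The system is \emph{controllable on} $(-\infty,T]$ if, given $\varphi\in L^2(\Omega,\Bh)$ and $\eta\in X$, some random control with paths in $L^2([0,T],U)$ has a mild solution with $x(T)=\eta$ almost surely.
\end{definition}

Adaptedness is not part of the definition. Both the control in \cite{lak} and ours depend on the noise up to time $T$.

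Besides the contraction principle we use the random form of Schauder's theorem \cite{br}. Its short proof is included.

\begin{theorem}\label{schauder}
Let $K$ be a nonempty compact convex subset of a Banach space. Let $\Theta:\Omega\times K\to K$ be measurable in the first variable and continuous in the second. Then some measurable $\xi:\Omega\to K$ satisfies $\Theta(\omega,\xi(\omega))=\xi(\omega)$ for every $\omega$.
\end{theorem}

\begin{proof}
The fixed point set $P(\omega)$ of $\Theta(\omega,\cdot)$ is closed, and it is nonempty by Schauder's theorem. It meets a closed set $D\subset K$ exactly when $\|\Theta(\omega,\xi)-\xi\|$ has infimum zero over a countable dense subset of $D$. This is a measurable condition on $\omega$. Open subsets of $K$ are countable unions of closed ones, so $\{\omega:P(\omega)\cap O\ne\emptyset\}$ is measurable for every open $O$. By the Kuratowski--Ryll-Nardzewski theorem \cite{krn}, a map with this property and with nonempty closed values in a Polish space has a measurable selection.
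\end{proof}

These are the hypotheses of \cite{lak}, in the form in which we use them.
\begin{itemize}
\item[\hy1] $A$ generates a bounded analytic semigroup and $0\in\rho(A)$. For some $\beta\in(\frac12,1)$ and all $t\in(0,T]$,
\[
\|S(t)\|^2\le M,\qquad\|(-A)^{1-\beta}S(t)\|\le M_{1-\beta}\,t^{\beta-1}.
\]
We write $c_1=\|(-A)^{-\beta}\|$.
\item[\hy2] The map $f:[0,T]\times\Bh\to X$ is measurable in $t$, $f(\cdot,0)$ is bounded, and
\[
\|f(t,\psi)-f(t,\chi)\|^2\le M_f\|\psi-\chi\|_{\Bh}^2 .
\]
\item[\hy3] The map $g:[0,T]\times\Bh\to D((-A)^\beta)$ satisfies
\[
\|(-A)^\beta(g(t,\psi)-g(t,\chi))\|^2\le M_g\|\psi-\chi\|_{\Bh}^2 .
\]
\item[\hy4] Each $I_k:X\to X$ has bounded range, and $\|I_k(v)-I_k(v')\|^2\le M_k\|v-v'\|^2$.
\item[\hy5] $\sigma\in L^2([0,T],\mathcal L_2^0)$.
\item[\hy6] $W$ has a bounded linear right inverse $W^{-1}:X\to L^2([0,T],U)$, with $\|W^{-1}\|^2\le M_w$. Also $\|B\|^2\le M_b$.
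\end{itemize}
The list in \cite{lak} also includes a growth bound on $f$ that follows from \hy2, an inequality $\nu<1$ that follows from \eqref{cond} below, and a bound on $g(\cdot,0)$. It allows $0<\beta<1$, but its estimates integrate $(t-s)^{2\beta-2}$, and so need $\beta>\frac12$.

The following regularity is taken for granted in \cite{lak}.
\begin{itemize}
\item[\hy0] For $\varphi\in\Bh$ and $x\in\PC_\varphi$, the function $t\mapsto f(t,x_t)$ is measurable and $t\mapsto g(t,x_t)$ is continuous.
\end{itemize}
Some such convention is needed for mild solutions to exist at all. For instance, \hy3 allows $g$ to be a function of $t$ alone that jumps between impulse times. Our two additions are as follows.
\begin{itemize}
\item[\hy7] Either $S(t)$ is compact for $t>0$, or each $I_k(X)$ is relatively compact.
\item[\hy8] $\frac1T\int_0^T\|(W^{-1}v)(s)\|^2\,ds\le M_w\|v\|^2$ for all $v\in X$.
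\end{itemize}
Step 3 of the proof in \cite{lak} uses the first alternative of \hy7. Steps 1 and 3 there use $M_w$ as a bound at each time $s$, which implies \hy8. For $T\ge1$, \hy8 already follows from \hy6.

\begin{theorem}\label{main}
Assume \hy0--\hy8 and
\begin{equation}\label{cond}
7l^2(1+8MM_bM_wT^2)\Big\{8\Big(c_1^2+\frac{(M_{1-\beta}T^\beta)^2}{2\beta-1}\Big)M_g+8MT^2M_f\Big\}<1 .
\end{equation}
Then \eqref{eq1} is controllable on $(-\infty,T]$. More precisely, for $\varphi\in L^2(\Omega,\Bh)$ and $\eta\in L^2(\Omega,X)$ there is a control $u\in L^2(\Omega,L^2([0,T],U))$ with a unique mild solution $x$, and this solution satisfies $\E\|x\|_\infty^2<\infty$ and $x(T)=\eta$ almost surely.
\end{theorem}

\begin{proof}
By Lemma \ref{bdd}, $A$ is bounded. The same lemma and \hy4 show that each $I_k(X)$ is relatively compact in both cases of \hy7. Steps 1 and 2 are deterministic.

\medskip
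\noindent\emph{Step 1: The Lipschitz estimate.}
For $\varphi\in\Bh$ and $x\in\PC_\varphi$, let $F(\varphi,x)(t)$ be the sum of the first four terms on the right of \eqref{mild}. The functions $Ag(s,x_s)$ and $f(s,x_s)$ are bounded and measurable, by \hy0, \hy2 and \eqref{phase}. So $F(\varphi,x)$ is continuous on $[0,T]$, and its value at $0$ is $\varphi(0)$.

Write $g=(-A)^{-\beta}(-A)^\beta g$ and $AS(t-s)g=-(-A)^{1-\beta}S(t-s)(-A)^\beta g$. For $x'\in\PC_{\varphi'}$, hypotheses \hy1--\hy3 and \eqref{phase} give
\begin{equation}\label{lip}
\|F(\varphi,x)(t)-F(\varphi',x')(t)\|\le\gamma\sup_{0\le s\le t}\|x(s)-x'(s)\|+C\|\varphi-\varphi'\|_{\Bh},
\end{equation}
where
\[
\gamma=l\Big(c_1\sqrt{M_g}+\frac{M_{1-\beta}T^\beta}{\beta}\sqrt{M_g}+T\sqrt{MM_f}\Big).
\]
By the Cauchy--Schwarz inequality and \hy8,
\begin{equation}\label{kappa}
\|LW^{-1}v\|_\infty\le\sqrt{MM_bT}\,\|W^{-1}v\|_{L^2}\le\kappa\|v\|,\qquad\kappa=T\sqrt{MM_bM_w}.
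\end{equation}
Put $q=(1+\kappa)\gamma$. Since $\beta^2\ge2\beta-1$, condition \eqref{cond} yields
\[
q^2\le2(1+\kappa^2)\cdot3l^2\Big\{\Big(c_1^2+\frac{(M_{1-\beta}T^\beta)^2}{2\beta-1}\Big)M_g+MT^2M_f\Big\}<\frac6{56}.
\]
Thus $q<\frac13$.

\medskip
\noindent\emph{Step 2: Steering with a prescribed forcing.}
Consider data $p=(\varphi,w,\eta)\in\Bh\times\PC\times X$ with $w(0)=0$. For $x\in\PC_\varphi$ set
\[
u_p(x)=W^{-1}\big(\eta-F(\varphi,x)(T)-w(T)\big),\qquad\Pi_px=F(\varphi,x)+w+Lu_p(x).
\]
Then $\Pi_px\in\PC_\varphi$ and $(\Pi_px)(T)=\eta$. By \eqref{lip} and \eqref{kappa},
\[
\|\Pi_px-\Pi_{p'}x'\|_\infty\le q\|x-x'\|_\infty+C\|p-p'\| .
\]
Taking $p=p'$ shows that $\Pi_p$ has a unique fixed point $x[p]$. Applying the inequality to two fixed points gives $(1-q)\|x[p]-x[p']\|_\infty\le C\|p-p'\|$. Hence $x[p]$ and $u[p]:=u_p(x[p])$ are Lipschitz functions of $p$, and
\begin{equation}\label{steer}
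x[p]=F(\varphi,x[p])+w+Lu[p],\qquad x[p](T)=\eta .
\end{equation}

\medskip
\noindent\emph{Step 3: Choosing the jumps.}
Now let $\varphi$ and $\eta$ be random. For $\xi\in X^m$ put
\[
(J\xi)(t)=\sum_{t_k<t}S(t-t_k)\xi_k,\qquad Z(t)=e^{tA}\int_0^te^{-sA}\sigma(s)\,dB^H(s).
\]
The map $J:X^m\to\PC$ is bounded and linear. The process $Z$ is the stochastic integral in \eqref{mild}, and $Z\in L^2(\Omega,C([0,T],X))$ by Lemma \ref{noise}.

Let $K\subset X^m$ be the product of the closed convex hulls of the sets $I_k(X)$. It is compact and convex. Define
\[
p(\omega,\xi)=\big(\varphi(\omega),\,Z(\omega)+J\xi,\,\eta(\omega)\big),\qquad
\Theta(\omega,\xi)=\Big(I_k\big(x[p(\omega,\xi)](t_k)\big)\Big)_{k=1}^m .
\]
Then $\Theta$ takes values in $K$. Since $x[\cdot]$ and the $I_k$ are continuous, $\Theta$ is measurable in $\omega$ and continuous in $\xi$. Let $\xi(\omega)$ be the fixed point given by Theorem \ref{schauder}, and set
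\[
p^*(\omega)=p(\omega,\xi(\omega)),\qquad x=x[p^*],\qquad u=u[p^*].
\]
As $K$ is bounded, $p^*$ is square integrable. So are $x$ and $u$, being Lipschitz functions of $p^*$. Since $\xi_k=I_k(x(t_k))$, the identities \eqref{steer} are precisely \eqref{mild} and $x(T)=\eta$. The only discontinuous term is $J\xi$, whose jump at $t_k$ is $\xi_k$. Thus $x$ is a mild solution that reaches $\eta$.

For uniqueness, let $x'$ be a mild solution with the same $\varphi$ and $u$, and put $t_0=0$, $t_{m+1}=T$. If $x=x'$ on $[0,t_k]$, their impulse sums agree on $[0,t_{k+1}]$. Then \eqref{lip} and $\gamma<1$ give $x=x'$ on $[0,t_{k+1}]$. Induction on $k$ completes the proof.
\end{proof}

\begin{remark}
Condition \eqref{cond} and \hy8 serve only to make $\Pi_p$ a contraction. This gives two variants.
\begin{enumerate}
\item Without \hy8, the bound \eqref{kappa} holds with $\kappa=\sqrt{MM_bM_wT}$. So \hy8 can be omitted if the factor $1+8MM_bM_wT^2$ in \eqref{cond} is replaced by $1+8MM_bM_wT$.
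\item Hypothesis \hy7 can be omitted if $(1+\kappa)\sum_k\sqrt{MM_k}\le\frac23$. In that case include the impulse sum in $F$ and apply Step 2 with $w=Z(\omega)$. This is the usual contraction argument for small impulses, as in \cite{zl}.
\end{enumerate}
\end{remark}

\section{Examples}

By Lemma \ref{bdd}, the heat equation considered in \cite[Section 4]{lak} does not satisfy \hy6. The examples below have bounded generators. In each we take $\beta=\frac34$, $g=0$ and $\sigma=0$.

\begin{example}[\hy7 cannot be deleted]\label{ex1}
Let $V$ be a real separable Hilbert space, and let $\Phi:V\to V$ be Lipschitz with bounded range. Take $X=V^3$, $U=V$, $T=1$ and
\[
A(a,b,c)=(b-a,\;c-b,\;-c),\qquad Bu=(0,0,u).
\]
Here $A=N-\mathrm{Id}$ with $N^3=0$ and $\|N\|=1$. So \hy1 holds with $M=1$ and $M_{1/4}=\|(-A)^{1/4}\|$.

We have $S(s)Bu=e^{-s}(\frac{s^2}2u,su,u)$. Hence $\Gamma=WW^*$ acts on $V^3$ as the Gram matrix in $L^2(0,1)$ of the functions $\frac{s^2}2e^{-s}$, $se^{-s}$, $e^{-s}$. They are linearly independent, so $\Gamma$ is invertible. The right inverse
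\[
(W^{-1}v)(s)=B^*S(1-s)^*\Gamma^{-1}v
\]
has norm at most $\|\Gamma^{-1}\|\|v\|$ at every $s$. Thus \hy6 and \hy8 hold with $M_b=1$ and $M_w=\|\Gamma^{-1}\|^2$.

For $\delta\in(0,1)$ take one impulse, at $t_1=1-\delta$, and put
\[
f(t,\psi)=-\min(1-t,\delta)\,(\psi_3(0),0,0),\qquad I_1(a,b,c)=-(\Phi(a+\delta b),0,0).
\]
Then \hy0 and \hy2--\hy5 hold with $M_f=\delta^2/l^2$ and $M_g=\delta^2$. They also hold in the mean-square form of \cite{lak}. The left side of \eqref{cond} is a constant times $\delta^2$, so we may fix $\delta$ for which \eqref{cond} holds.

Let $x=(a,b,c)$ be a mild solution for any control and any initial history. Almost surely, on $(t_1,1]$,
\[
a'=-a+b-(1-t)c,\qquad b'=-b+c .
\]
So $y=a+(1-t)b$ satisfies $y'=-y$ there, whatever the control. With $v=y(t_1)$, the impulse gives $y(t_1^+)=v-\Phi(v)$. Therefore
\begin{equation}\label{obst}
a(1)=y(1)=e^{-\delta}\big(v-\Phi(v)\big).
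\end{equation}
The target $0$ can be reached only if $\Phi$ has a fixed point.

Now let $V=\ell^2$, and let $R$ be the nearest-point projection onto its closed unit ball. We use a standard variant of Kakutani's map \cite{kak},
\[
\Phi(v)=\big(1-\|Rv\|,\;(Rv)_1,\;(Rv)_2,\;\dots\big).
\]
It is $\sqrt2$-Lipschitz and takes values in the unit ball. A fixed point would satisfy $Rv=v$ and have every coordinate equal to $1-\|v\|$. A constant sequence in $\ell^2$ is zero, but $\Phi(0)\ne0$. So there is no fixed point, and the system is not controllable, although it satisfies every hypothesis of \cite[Theorem 3.4]{lak}.

For $V=\R^n$, Theorem \ref{main} applies, and \eqref{obst} shows that every bounded Lipschitz map of $\R^n$ into itself has a fixed point. The theorem thus contains Brouwer's theorem for Lipschitz maps, which explains the topological argument in Step 3.
\end{example}

\begin{example}[\hy8 cannot be deleted]\label{ex2}
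Take $X=\R^2$, $U=\R$, $T\le1$, $I_k=0$ and
\[
A(a,b)=(b-a,-b),\qquad Bu=(0,u),\qquad f(t,\psi)=-(\psi_2(0),0).
\]
The first coordinate obeys $a'=-a$, so the system is not controllable. On the other hand, the substitution $s=Tr$ gives a constant $c_0>0$, independent of $T$, with
\[
\|W^*(a,b)\|^2=\int_0^Te^{-2s}(as+b)^2\,ds\ge c_0T(T^2a^2+b^2)\ge c_0T^3(a^2+b^2).
\]
Take $W^{-1}=W^*(WW^*)^{-1}$. Then \hy0--\hy7 hold with
\[
M=M_b=1,\quad M_{1/4}=\|(-A)^{1/4}\|,\quad M_w=\frac1{c_0T^3},\quad M_f=\frac1{l^2},\quad M_g=T^2 .
\]
The left side of \eqref{cond} is $O(T)$, so \eqref{cond} holds for small $T$.
\end{example}

\begin{example}[Pathwise evaluation cannot be deleted]\label{ex3}
The mean-square norm in \cite{lak} might be read as allowing any Lipschitz map $f(t,\cdot)$ from $L^2(\Omega,X)$-valued histories to $L^2(\Omega,X)$. Under that reading the theorem fails in $\R^3$, even with \hy7 and \hy8.

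The convex set $D=\{v\in L^2(\Omega):|v|\le1\text{ a.s.}\}$ is not compact, because $\Omega$ carries a sequence of independent random signs. Lin and Sternfeld \cite{ls} proved that every noncompact convex subset of a normed space has a Lipschitz self-map without fixed points. Let $\Psi$ be such a map of $D$. Let $\tau$ be truncation to $[-1,1]$, and put $G(v)=\tau(v)-\Psi(\tau(v))$.

Take the system of Example \ref{ex1} with $V=\R$ and $\Phi=\tau$. For $t>t_1$, add to the first component of $f$ the term
\[
\delta e^{t_1-t}\,G\big(\psi_1(t_1-t)+\delta\psi_2(t_1-t)\big).
\]
For small $\delta$ we have $\int_{-\infty}^{-\delta}h\ge l/2$, so evaluation at a point of $[-\delta,0]$ has norm at most $2/l$. Thus $M_f=O(\delta^2)$, and \eqref{cond} still holds for small $\delta$. Identity \eqref{obst} becomes
\[
e^{\delta}a(1)=v-\tau(v)+\delta^2G(v).
\]
The right side is positive where $v>1$ and negative where $v<-1$. So $a(1)=0$ almost surely would force $v\in D$ and then $v=\Psi(v)$, which is impossible.
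\end{example}

\end{document}
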